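# The Complexity of Sampling the Burer–Monteiro Gibbs Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs distribution of the rank-$k$ Burer–Monteiro problem on a product of $n$ spheres, which is the $O(k)$ spin model with arbitrary couplings. It is known to satisfy a logarithmic Sobolev inequality when the normalized couplings have spectral width below one. For every fixed larger width, we give an algorithm that samples from it and approximates its partition function in time $\exp(\widetilde O(n^2/k^2))$.

We also show that both tasks are NP-hard at every width above one and every rank $k=n^{\alpha}$ with $0<\alpha<1$. Under the randomized exponential time hypothesis, the exponent $n^2/k^2$ is optimal up to a factor $n^{o(1)}$ when $\alpha\ge 2/3$. At rank $\sqrt{2n}$, where the optimization problem is a semidefinite program, low-temperature sampling has complexity $\exp(n^{1+o(1)})$.

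## 1 Introduction

The object of this paper is the probability distribution
$$\nu(dx)=\frac1{\mathcal Z}\,e^{\beta\langle x,Ax\rangle}\,dx,\qquad x\in M=(S^{k-1})^n\subset\mathbb R^{n\times k},\tag{1.1}$$
where $A$ is a symmetric matrix, $\beta>0$, and $dx$ is the uniform probability measure. Maximizing $\langle x,Ax\rangle$ over $M$ is the Burer–Monteiro form of the Max-Cut semidefinite program (SDP) [BM03]. If $k(k+1)>2n$, it has no spurious second order critical points for almost every $A$ [BVB16], although exceptional matrices exist up to $k=n/2$ [OSV22].

Li and Erdogdu [LE23] proposed to solve the SDP by sampling $\nu$ with a Riemannian Langevin algorithm. At rank about $\sqrt{2n}$ they obtain a logarithmic Sobolev inequality (LSI) for almost every $A$. Its constant and its temperature range depend on Morse-type parameters of the instance, which are not bounded in terms of $n$. Related low-temperature results appear in [MR20, C+26]. The question behind this approach remained open: at which ranks and temperatures can $\nu$ be sampled efficiently, and at what cost otherwise?

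We measure temperature by the spectral width of the normalized couplings:
$$J:=\frac{2\beta}{k}A,\qquad \operatorname{width}(J):=\lambda_{\max}(J)-\lambda_{\min}(J).$$
Two regimes are tractable. Bauerschmidt and Bodineau [BB19] proved an LSI when $\operatorname{width}(J)<1$. When $k>n$, the Gram matrix $X=xx^\top$ has a log-concave density, proportional to $(\det X)^{(k-n-1)/2}e^{\beta\langle A,X\rangle}$. Recent high-temperature and mean-field results can be found in [LL26, BCR26].

For Ising spins ($k=1$), Galanis, Kalavasis and Kandiros [GKK24] proved NP-hardness at every width above one, as conjectured by Kunisky [Kun24]. Their reduction rests on the hardness of finding ground states. This source of hardness disappears at rank $\sqrt{2n}$.

We prove the following.

1. **Hidden convexity:** At bounded width, a Gaussian smoothing of $\nu$ becomes essentially log-concave after conditioning on $\widetilde O(n/k)$ columns and on the projection onto their span.
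2. **Algorithm:** At bounded width, $\nu$ can be sampled and $\mathcal Z$ approximated in time $\exp(\widetilde O(n^2/k^2))$ for every cost matrix. To our knowledge, no $e^{o(n)}$ bound was known for any $k=o(n)$.
3. **Hardness:** Both tasks are NP-hard at every width $\gamma>1$ and every rank $n^\alpha$ with $0<\alpha<1$. The width threshold and the rank exponent of the two tractable regimes are therefore sharp.
4. **Exact exponents:** Under the randomized exponential time hypothesis (rETH), the complexity at fixed width $\gamma>1$ is $\exp((n/k)^{2+o(1)})$ for $2/3\le\alpha<1$. At the rank used in [LE23] and polynomial width, it is $\exp(n^{1+o(1)})$.

Sections 2 and 3 state the upper and lower bounds, and Section 4 applies them to the SDP. Section 5 discusses related methods and the remaining gaps. Section 6 outlines the arguments, which are carried out in Sections 7–10.

## 2 Sampling at Sublinear Rank

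We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The law of a matrix with independent $N(0,\Sigma)$ columns is $\mathcal N_\Sigma$. For $\phi\in\mathbb R^{n\times k}$ with rows $\phi_i$, we put $s_i=|\phi_i|^2$. In the variables $\sigma=\sqrt k\,x$, the weight in (1.1) is $\exp(\frac12\langle\sigma,J\sigma\rangle)$.

Define $u(|h|^2)=\log\mathbb E\,e^{\langle h,\varsigma\rangle}$, where $\varsigma$ is uniform on the sphere of radius $\sqrt k$ in $\mathbb R^k$, and let $\lambda=2u'$. The product formula for Bessel functions [Wat44, Ch. XV] gives
$$u(s)=\sum_{j\ge1}\log\Big(1+\frac s{a_j}\Big),\qquad \sum_j a_j^{-1}=\frac12,\qquad \sum_j a_j^{-2}=\frac1{2(k+2)}.\tag{2.1}$$
Here $\sqrt{ka_j}$ is the $j$-th positive zero of the Bessel function of order $k/2-1$, and it lies in $[k/2-1,\pi(j+k)]$. Hence $u$ is concave. Using also $|\nabla_h u(|h|^2)|\le\sqrt k$, we get
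$$0<\lambda(s)\le\min\{1,\sqrt{k/s}\},\qquad |u''(s)|\le\frac1{2s},\qquad |\lambda^{(j)}(s)|\le\frac{C}{(k+s)^j}\quad(j=0,1,2).\tag{2.2}$$
The first two bounds hold for $s>0$. The last holds for $k\ge4$ and $s\ge-k/32$.

**Lemma 2.1 (Hubbard–Stratonovich).** *Let $J\succeq0$, let $G$ be a standard Gaussian matrix independent of $\sigma$, and put $\phi=J\sigma+J^{1/2}G$. Then $\phi$ has law*
$$\mu(d\phi)=\mathcal Z^{-1}e^{\sum_iu(s_i)}\mathcal N_J(d\phi).$$
*Given $\phi$, the spins are independent, with densities proportional to $e^{\langle\phi_i,\sigma_i\rangle}$.*

This is classical. It holds because, given $\sigma$, the density of $\phi$ with respect to $\mathcal N_J$ is $\exp(\langle\phi,\sigma\rangle-\frac12\langle\sigma,J\sigma\rangle)$. Thus sampling $\nu$ and sampling $\mu$ are equivalent.

Suppose $\operatorname{width}(J)\le\gamma$ with $\gamma\ge1$. Adding a multiple of the identity, we may assume $I\preceq J\preceq2\gamma I$. Then $\mu\propto e^{-V}$, where
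$$V(\phi)=\tfrac12\langle\phi,J^{-1}\phi\rangle-\sum_iu(s_i),\qquad \nabla V=S(\phi)\phi,\qquad S(\phi):=J^{-1}-\operatorname{diag}(\lambda(s_i)).$$
The matrix $S$ satisfies $\|S\|\le1$. It is the positive-temperature analogue of the dual certificate of the SDP, and $V$ agrees with its convex envelope wherever $S\succeq0$. Our first result says that $S$ is positive away from a few columns of the sample.

**Theorem 2.2 (Partial Dual Certificate).** *For every $K\ge1$ there are constants $C_1,C_2$ with the following property. Let $k\le n$, $I\preceq J\preceq2\gamma I$ and $\ell\ge\log(2n\gamma)$. Put*
$$\eta=C_1\ell^2/k,\qquad t=\lceil C_2\gamma^2\ell^4\,n/k\rceil,$$
*and suppose $t\le k/2$. Then with $\mu$-probability at least $1-e^{-K\ell}$, we have $v^\top S(\phi)v\ge2\eta|v|^2$ for every $v$ orthogonal to the first $t$ columns of $\phi$.*

We prove this in Section 7. It leads to the following algorithm, constructed in Section 8.

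**Theorem 2.3 (Runtime Upper Bound).** *Let $2\le k\le n$, $\gamma\ge1$, $\epsilon\in(0,1/2)$ and $\ell=\log(n\gamma/\epsilon)$. There is a randomized algorithm that, for every $J$ of width at most $\gamma$, runs in time*
$$\exp\Big(C\min\Big\{\gamma^4\ell^9\,\frac{n^2}{k^2},\ n\ell\Big\}\Big),$$
*where $C$ is universal. It returns a sample within total variation distance $\epsilon$ of $\nu$, and a number that lies in $(1\pm\epsilon)\mathcal Z$ with probability at least $1-\epsilon$.*

As usual, we describe algorithms in real arithmetic, with special functions and convex programs evaluated to exponentially small error.

## 3 Hardness Below Linear Rank

We say that an algorithm *solves* an instance if it samples within total variation distance $1/2$ of $\nu$, or if it approximates $\mathcal Z$ within a factor $2$ with probability $2/3$. The hypothesis rETH states that 3SAT on $m$ variables has no randomized $2^{o(m)}$-time algorithm.

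**Theorem 3.1 (Runtime Lower Bound).** *Let $0<\alpha<1$, and let $k=k(n)=n^{\alpha+o(1)}$ be computable in polynomial time. Consider either class of instances:*

*(a) width at most $\gamma$, for any fixed $\gamma>1$. Put $\vartheta=\min\{2-2\alpha,\alpha\}$.*

*(b) width at most $Ck$, for a suitable universal $C$. Put $\vartheta=\min\{2-2\alpha,2\alpha\}$.*

*No randomized polynomial-time algorithm solves the class unless $\mathrm{NP}=\mathrm{RP}$. Under rETH, none solves it in time $\exp(n^{\vartheta'})$ for any $\vartheta'<\vartheta$.*

Section 9 contains the proof.

## 4 Application to the Max-Cut SDP

The two theorems meet in two regimes.

**Corollary 4.1 (Exact Exponents).** *Assume rETH.*

1. *For $k=n^{\alpha+o(1)}$ with $2/3\le\alpha<1$, and any fixed width bound $\gamma>1$, the optimal running time is $\exp((n/k)^{2+o(1)})$.*
2. *For $k=\lceil\sqrt{2n}\rceil+1$, the rank used in [LE23], the optimal running time over instances with polynomially bounded $\beta\|A\|$ is $\exp(n^{1+o(1)})$. The lower bound holds already for $\beta\|A\|=O(n)$.*

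So at a rank where the ground state energy is computable in polynomial time, sampling has the same exponent as Max-Cut itself. Excluding a null set of matrices does not help.

**Corollary 4.2 (Generic Cost Matrices).** *Let $k$ be as in Theorem 3.1 and $\gamma>1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial in $n$ bounds the inverse LSI constant of $\nu$ for almost every $J$ of width at most $\gamma$.*

This is consistent with [LE23], whose inequality applies only above an instance-dependent value of $\beta$. It shows that the absence of spurious local minima gives no uniform guarantee for sampling.

## 5 Discussion

**Related methods.** Koehler, Lee and Risteski [KLR22] combine the Hubbard–Stratonovich transform with a search over the outlying eigenvectors of $J$. Here $J$ may have order $n$ large eigenvalues, and we search over columns of the sample instead. This is related to correlation rounding [JKR19] and to randomized range finding [HMT11].

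The lower bound uses *order by disorder*, the entropic selection among degenerate ground states [VBCC80, BCK04]. Separations between sampling and optimization for general smooth functions were given by Talwar [Tal19].

**What remains open.** At bounded width, our exponents do not match for $\alpha<2/3$. At polynomial width, they match only for $\alpha=1/2$. Replacing $\gamma^4$ in Theorem 2.3 by a power of $\log\gamma$ would make Theorem 3.1(b) tight for all $\alpha\ge1/2$. Our hard instances have signed weights, and we make no claim about unweighted graphs.

## 6 Overview of the Proofs

**Upper bound.** One column changes $S$ by about $1/k$, so its conditional Fisher information is approximately $S$. By the Cramér–Rao inequality, columns have large variance in the directions where $S$ is small, and $t=\widetilde O(n/k)$ of them capture these directions.

The whole of $\mu$ has density $e^{O(n)}$ against a Gaussian. By rotational symmetry, guessing $t$ columns then costs only $\exp(\widetilde O(tn/k))$. The projection of the other columns onto their span is described, up to rotation, by about $t^2$ numbers. Once these are guessed too, the rest is a log-concave sampling problem.

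**Lower bound.** We build $R\approx n/k$ collective vectors with Gram matrix $W$. We force $N\asymp k$ auxiliary vectors to be nearly orthogonal to all of them, which takes $O(RN)$ spins. Integrating out the auxiliary vectors leaves the free energy
$$\tfrac k2\log\det W-\tfrac N2\log\det(I+cW),$$
which is not concave. If the two diagonal blocks of $W$ are identities, it is maximized when the off-diagonal block is a multiple of a matrix with orthonormal rows. Further spins impose linear constraints on that block, and we encode $R^{2-o(1)}$ Boolean variables in them.

## 7 A Partial Dual Certificate – Proof of Theorem 2.2

In Sections 7 and 8, *whp* means outside an event of probability $e^{-K\ell}$, where $K$ can be made any fixed number by enlarging the constants. This permits union bounds over polynomially many indices. By Markov's inequality, a nonnegative variable of mean at most $e^{-2K\ell}$ has conditional mean at most $e^{-K\ell}$ whp.

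In this section the constants $C$ do not depend on $C_1,C_2$. We choose $C_1$ large and then $C_2$ large. Since $k\ge2t\ge2C_2\gamma^2\ell^4$, we may assume $\eta\le1/(4\gamma)$.

Let $y_1,\dots,y_k$ be the columns of $\phi$, and put $b_i=k+s_i$. The laws of $\sigma$ and $\phi$ are invariant under right multiplication by $O(k)$, so each row has a uniform direction. In particular, the entries of $\sigma$ are sub-Gaussian with a universal constant. Lemma 2.1 gives $\mathbb E|y_j|^4\le C\gamma^4n^2$, and whp
$$\phi_{ij}^2\le C\ell s_i/k,\qquad |y_j|^2\le B:=C\gamma^2n\ell\qquad\text{for all }i,j.\tag{7.1}$$

**Lemma 7.1 (Cramér–Rao).** *Suppose that, given a $\sigma$-field $\mathcal G$, the vector $y$ has a smooth density proportional to $e^{-U}$ with Gaussian tails, and that the first two derivatives of $U$ grow polynomially. For $\mathcal F\subset\mathcal G$, whenever the expectations are finite,*
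$$\mathbb E[\nabla^2U(y)\mid\mathcal F]\succeq\mathbb E[yy^\top\mid\mathcal F]^{-1}.$$

*Proof.* Integration by parts gives $\mathbb E[\nabla U\,y^\top|\mathcal F]=I$ and $\mathbb E[\nabla U\nabla U^\top|\mathcal F]=\mathbb E[\nabla^2U|\mathcal F]$. Take a Schur complement in the second moment matrix of $(\nabla U,y)$. ∎

**Lemma 7.2.** *Let $T=S+\eta I$. Whp $T\succeq\frac\eta2I$ and $(T^{-1})_{ii}\le C\ell b_i/k$ for all $i$.*

*Proof.* Let $\mathcal G$ be generated by $y_2,\dots,y_k$. Put $s_i'=s_i-\phi_{i1}^2$ and $S'=J^{-1}-\operatorname{diag}(\lambda(s_i'))$. Then $S'$ is $\mathcal G$-measurable and $S'\preceq S$. By (2.2), the Hessian of $V$ in $y_1$ satisfies
$$S+\operatorname{diag}\big(2|\lambda'(s_i)|\phi_{i1}^2\big)\preceq S'+C\operatorname{diag}\big(\phi_{i1}^2/(k+s_i')\big).$$
With $\Gamma=\mathbb E[y_1y_1^\top|\mathcal G]$, Lemma 7.1 yields
$$\Gamma^{-1}\preceq S+C\operatorname{diag}\big(\Gamma_{ii}/(k+s_i')\big).$$

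Now $\Gamma_{ii}/(k+s_i')\le\mathbb E[\phi_{i1}^2/s_i'\,|\,\mathcal G]$. The ratio $\phi_{i1}^2/s_i'$ is distributed as a quotient of independent $\chi^2_1$ and $\chi^2_{k-1}$ variables, so its $L^\ell$ norm is at most $C\ell/k$. By the inequalities of Jensen and Markov, whp $\Gamma_{ii}/(k+s_i')\le C\ell/k$ for all $i$. Then $\Gamma^{-1}\preceq S+\frac\eta2I$, which gives both claims. ∎

We want to expose the columns one at a time, but $T$ depends on all of them. We therefore first reveal noisy row norms
$$z_i=\sqrt{b_i}+\zeta_i,$$
where the $\zeta_i$ are standard Gaussians, independent of each other and of $\phi$. These determine $T$ up to a factor of two while keeping the Fisher information of order $T$.

*Proof of Theorem 2.2.* **Step 1: diagonal noise.** Let $c_i$ be functions of $\phi$ with $|c_i|\le Cb_i^{-1/2}$. Given $\phi$, the matrix $T^{-1/2}\operatorname{diag}(c_i\zeta_i)T^{-1/2}$ is a Gaussian series. On the event of Lemma 7.2, its variance parameter is
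$$\mathsf v=\Big\|\sum_ic_i^2(T^{-1})_{ii}\,T^{-1/2}\mathbf e_i\mathbf e_i^\top T^{-1/2}\Big\|\le\frac{C\ell}{k\eta}=\frac C{C_1\ell}.$$
Its norm exceeds $x$ with probability at most $2ne^{-x^2/2\mathsf v}$ [Tro12]. Hence whp
$$-T/4\preceq\operatorname{diag}(c_i\zeta_i)\preceq T/4.\tag{7.2}$$

**Step 2: a proxy for $T$.** Define the function of $z$
$$\bar T=J^{-1}-\operatorname{diag}\big(\lambda(\max\{z_i^2-k,-k/32\})\big)+\eta I.$$
Whp all $|\zeta_i|\le C\sqrt\ell$. Then the maximum is attained by its first argument, and (2.2) gives
$$\lambda(z_i^2-k)=\lambda(s_i)+2\lambda'(s_i)\sqrt{b_i}\,\zeta_i+O(\ell/k).$$
By (7.2) and $T\succeq\frac\eta2I$, whp $T/2\preceq\bar T\preceq2T$.

**Step 3: variance of a column.** Given $z$, the potential of $\phi$ is $V+\frac12\sum_i(\sqrt{b_i}-z_i)^2$. Its Hessian in $y_j$ is
$$H_j=S-\operatorname{diag}(\zeta_ib_i^{-1/2})+\operatorname{diag}\big((2|\lambda'(s_i)|+z_ib_i^{-3/2})\phi_{ij}^2\big).$$
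By (7.1) and (7.2), whp $H_j\preceq2T\preceq4\bar T$. We always have $\|H_j\|+\|\bar T\|\le C(1+|\zeta|)$. By Cauchy–Schwarz, the positive part of $\lambda_{\max}(H_j-4\bar T)$ therefore has mean at most $e^{-2K\ell}$.

Let $\mathbb E_j$ denote expectation given $z,y_1,\dots,y_{j-1}$. Since $\bar T$ is a function of $z$, whp
$$\mathbb E_jH_j\preceq4\bar T+e^{-K\ell}I\preceq9T.$$
Lemma 7.1 gives $\mathbb E_j[y_jy_j^\top]\succeq T^{-1}/9$. Let $X_j=y_jy_j^\top\mathbf 1\{|y_j|^2\le B\}$. By (7.1), the fourth moment bound and $T^{-1}\succeq I/2$, whp
$$\mathbb E_jX_j\succeq T^{-1}/10\qquad\text{for all }j\le t.\tag{7.3}$$

**Step 4: summing over columns.** For adapted symmetric $n\times n$ matrices $Y_j$, Lieb's theorem gives [Tro11]
$$\mathbb E\operatorname{Tr}\exp\sum_j\big(Y_j-\log\mathbb E_je^{Y_j}\big)\le n.$$
Take $Y_j=-X_j/B$ and use $e^{-X_j/B}\preceq I-X_j/(2B)$. It follows that whp
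$$\tfrac12\sum_{j\le t}\mathbb E_jX_j\preceq\sum_{j\le t}X_j+CB\ell\,I.$$
If $v$ is a unit vector orthogonal to $y_1,\dots,y_t$, this and (7.3) give $t\,v^\top T^{-1}v\le CB\ell$. Therefore
$$v^\top Tv\ge\frac1{v^\top T^{-1}v}\ge\frac t{C\gamma^2n\ell^2}\ge3\eta.\qquad∎$$

## 8 The Sampler – Proof of Theorem 2.3

### 8.1 Gaussian Comparison

For $\theta\in(0,1]$ let $u^*(\theta)=\sup_{s\ge0}(u(s)-\theta s/2)$, a convex function. By concavity of $u$,
$$V=\max_{\theta\in(0,1]^n}V_\theta,\qquad V_\theta(\phi):=\tfrac12\langle\phi,(J^{-1}-\operatorname{diag}\theta)\phi\rangle-\sum_iu^*(\theta_i),\tag{8.1}$$
and the maximum is attained at $\theta_i=\lambda(s_i)$.

**Lemma 8.1.** *A convex program produces $\Sigma\succ0$ with $\mu\le e^{9\gamma^2n}\mathcal N_\Sigma$.*

*Proof.* Minimize $\sum_iu^*(\theta_i)-\frac k2\log\det(J^{-1}-\operatorname{diag}\theta)$ over $0\prec\operatorname{diag}\theta\prec J^{-1}$. The objective diverges at the boundary. At the minimizer, put $\Sigma=(J^{-1}-\operatorname{diag}\theta)^{-1}$. Stationarity reads $\theta_i=\lambda(\bar s_i)$ with $\bar s_i=k\Sigma_{ii}$.

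By (2.2) we have $\theta_i\le\Sigma_{ii}^{-1/2}$, so
$$\frac{\operatorname{Tr}\Sigma}{2\gamma}\le\operatorname{Tr}(J^{-1}\Sigma)=n+\sum_i\theta_i\Sigma_{ii}\le n+\sqrt{n\operatorname{Tr}\Sigma}.$$
Thus $\operatorname{Tr}\Sigma\le9\gamma^2n$. Integrating $|u''(s)|\le1/(2s)$ twice gives
$$0\le V-V_\theta\le\sum_i\frac{(s_i-\bar s_i)^2}{2\bar s_i}.$$
The right side has mean $\operatorname{Tr}\Sigma$ under $\mathcal N_\Sigma\propto e^{-V_\theta}$. By Jensen's inequality, $d\mu/d\mathcal N_\Sigma\le e^{\operatorname{Tr}\Sigma}$. ∎

**Lemma 8.2 (Cost of a Few Columns).** *Let $\ell\le t\le k$, and let $f$ be the density of $\chi=(y_1,\dots,y_t)$ with respect to $\mathcal N_\Sigma$. Whp $\log f(\chi)\le C\ell(\gamma^2nt/k+\ell)$.*

*Proof.* The set $E=\{f>e^\Theta\}$ has Gaussian measure at most $e^{-\Theta}$. Let $O$ be a uniform $k\times t$ matrix with orthonormal columns. Put $h(\phi)=\mathbb P_O(\phi O\in E)$ and $\epsilon_0=e^{-K\ell}$. By rotational invariance and Lemma 8.1,
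$$\mu(\chi\in E)=\mathbb E_\mu h\le\epsilon_0+e^{9\gamma^2n}\mathcal N_\Sigma(h\ge\epsilon_0).\tag{8.2}$$

Take $q=\lfloor k/t\rfloor$ independent copies $O_j$ of $O$, an independent $\phi\sim\mathcal N_\Sigma$, and $\Lambda=C\ell$. We bound in two ways the probability $P$ that
$$\phi O_j\in E\text{ for all }j\qquad\text{and}\qquad\Big\|\sum_jO_jO_j^\top\Big\|\le\Lambda.$$

First fix frames satisfying the norm bound. The joint covariance of the $\phi O_j$ is then at most $\Lambda$ times its block diagonal part. Under this condition, the Gaussian Hölder inequality [CDP15, Theorem 1] bounds the expectation of a product of nonnegative functions of the blocks by the product of their $L^\Lambda$ norms. Hence $P\le e^{-\Theta q/\Lambda}$.

Next fix $\phi$ with $h(\phi)\ge\epsilon_0$. For a unit vector $v$ we have $\mathbb E\exp(k|O^\top v|^2/4)\le e^t$. Jensen's inequality then gives
$$\mathbb E[OO^\top\mid\phi O\in E]\preceq\frac{4(t+K\ell)}kI\preceq\frac Cq I.$$
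Conditioned on $\phi O_j\in E$ for all $j$, the frames remain independent. By the matrix Chernoff inequality [Tro12], they satisfy the norm bound with probability at least $1/2$. Hence $P\ge\frac12\epsilon_0^q\,\mathcal N_\Sigma(h\ge\epsilon_0)$.

For $\Theta=\Lambda(9\gamma^2n/q+3K\ell)$, the two bounds make the last term of (8.2) at most $2\epsilon_0^2$. ∎

### 8.2 The Proposal Distribution

Let $t,\eta$ be as in Theorem 2.2, and suppose $t\le k/2$. Write $\phi=(\chi,\psi)$, where $\chi$ consists of the first $t$ columns. Let $Q$ be the Gram–Schmidt orthonormalization of $\chi$, and decompose
$$\psi=QLO+\xi,\qquad Q^\top\xi=0.$$
Here $L$ is $t\times t$ lower triangular with positive diagonal, and $O$ is $t\times(k-t)$ with orthonormal rows. In these coordinates, Lebesgue measure is an explicit constant times $\prod_jL_{jj}^{k-t-j}\,d\chi\,dL\,dO\,d\xi$.

Restricting the maximum in (8.1), define
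$$\widetilde V(\phi)=\sup\big\{V_\theta(\phi):\ \theta\in(0,1]^n,\ \ J^{-1}-\operatorname{diag}\theta\succeq\eta I\text{ on }\chi^\perp\big\}.$$
This is a convex program, and its feasible set contains $(0,1/(4\gamma)]^n$. The function $\widetilde V$ has three properties.

- It is $\eta$-strongly convex in $\xi$.
- It satisfies $\widetilde V\le V$.
- It equals $V$ wherever $S(\phi)\succeq\eta I$ on $\chi^\perp$.

Let $\rho=\sqrt{kB}$, so that $|\phi|\le\rho$ whp by (7.1). The proposal $\Pi$ is generated as follows.

1. Draw $\chi\sim\mathcal N_\Sigma$.
2. Draw $L$ uniformly among the matrices above with entries in $[-\rho,\rho]$, and draw $O$ uniformly.
3. Draw $\xi$ from the log-concave law $\widetilde\mu\propto e^{-\widetilde V}$.

**Proposition 8.3.** *Whp under $\mu$, the ratio of the densities of $\mu$ and $\Pi$ is at most $e^{Ct^2\ell}$.*

*Proof.* Under $\mu$, the matrix $O$ is uniform given $(\chi,L)$, by invariance. So the ratio is a product of three conditional ratios. The one for $\chi$ is bounded by Lemma 8.2.

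**The ratio for $L$.** Let $p(L|\chi)$ be the conditional density under $\mu$, and let $P=\mu(|\phi|\le\rho\mid\chi,L)$. Whp $P\ge1/2$, in which case the entries of $L$ lie in $[-\rho,\rho]$.

Increase each free entry of $L$ by at most $h=1/(2t\rho)$. The Jacobian does not decrease. If $|\phi|\le\rho$, then $V$ changes by at most $1$, because $|\nabla V|\le|\phi|$. Thus $p(\cdot|\chi)\ge e^{-1}Pp(L|\chi)$ on a cube of side $h$. Since it integrates to one, whp $p(L|\chi)\le2eh^{-t^2}$. The ratio is at most $2e(2\rho/h)^{t^2}\le e^{Ct^2\ell}$.

**The ratio for $\xi$.** Fix $(\chi,L,O)$ and let
$$g(\xi)=\min\Big\{1,\ \big(\eta^{-1}\lambda_{\min}(S|_{\chi^\perp})-1\big)_+\Big\}.$$
By (2.2), $g$ is $C/\eta$-Lipschitz. By Theorem 2.2, whp $\mu(g<1\mid\chi,L,O)\le e^{-K\ell}$. The Poincaré inequality for an $\eta$-strongly log-concave law gives
$$\widetilde\mu(g=0)\,\widetilde\mu(g=1)\le\operatorname{Var}_{\widetilde\mu}(g)\le C\eta^{-3}\,\widetilde\mu(0<g<1).$$
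On $\{g>0\}$ we have $\widetilde V=V$, so there $\widetilde\mu$ is proportional to the conditional law under $\mu$. Dividing by $\widetilde\mu(g=1)$ gives $\widetilde\mu(g=0)\le C\eta^{-3}e^{-K\ell}\le1/2$. Consequently $\int e^{-\widetilde V}d\xi\le2\int e^{-V}d\xi$. As $e^{-V}\le e^{-\widetilde V}$, the ratio is at most $2$. ∎

### 8.3 Runtime

We finish by importance resampling, as in [CD18]. Suppose the density ratio $f$ is at most $D$ on a set of $\mu$-measure $1-\epsilon_0$, where $\epsilon_0=\epsilon^2/100$. Draw $m=\lceil D/\epsilon_0^2\rceil$ points from $\Pi$, and let $\bar f$ be the average of $f$ over them. Splitting $f$ along this set gives
$$\mathbb E|\bar f-1|\le\sqrt{D/m}+2\epsilon_0\le3\epsilon_0.$$
The computable weight of a point is $e^{-V}$ divided by the density of $\Pi$. It equals $f\cdot\mathcal Z\det(2\pi J)^{k/2}$, so the average weight yields the estimate of $\mathcal Z$.

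Select one point with probability proportional to its weight. The conditional probability that it lies in a set $E$ differs from the average of $f\mathbf 1_E$ by at most $|\bar f-1|$. Its law is therefore within $4\epsilon_0$ of $\mu$, and Lemma 2.1 converts it to a sample of $\nu$.

The function $\widetilde V$ is strongly convex in $\xi$, with subgradients of norm at most $|\phi|$. Log-concave sampling and integration [LV06] therefore perform step 3 within total variation $\epsilon_0/m$. They also compute its normalizing constant within a factor $1\pm\epsilon_0$, with failure probability $\epsilon_0/m$. Both take time polynomial in $n,\gamma,m$. Proposition 8.3 gives total time
$$e^{Ct^2\ell}\le\exp(C\gamma^4\ell^9n^2/k^2).$$
If $t>k/2$, use the proposal $\mathcal N_\Sigma$ instead. Then $\log D\le9\gamma^2n\le18\gamma^2tn/k$, which obeys the same bound.

It remains to obtain the bound $e^{Cn\ell}$. By (7.1) and $|\nabla V|\le|\phi|$, we may restrict $\phi$ to $[-\rho,\rho]^{n\times k}$ and treat $V$ as constant on the cells of a grid of mesh $e^{-C\ell}$. The weight $e^{-V}$ is a product over columns, times a function of $(s_i)_{i\le n}$. The vector of partial sums $(\sum_{j\le j_0}\phi_{ij}^2)_{i\le n}$ takes $e^{Cn\ell}$ values. Dynamic programming over $j_0$ therefore counts and samples in time $e^{Cn\ell}$. ∎

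## 9 Order by Disorder – Proof of Theorem 3.1

### 9.1 Setup

We reduce from the following gap problem. An instance is a system of $m$ equations
$$\pm x_{j_1}\pm\dots\pm x_{j_5}=1$$
in $\pm1$ variables. Each equation has five distinct variables, and each variable occurs a bounded number of times. Either the system is satisfiable, or every assignment violates at least $\epsilon_*m$ equations, where $\epsilon_*>0$ is a constant.

This problem is NP-hard, and under rETH it has no algorithm running in time $\exp(m^{1-\Omega(1)})$. Indeed, the same holds for bounded-occurrence gap 3SAT, by sparsification [IPZ01], the quasilinear PCP theorem [Din07] and the linear-size reduction in [Fei98]. A clause with literals $l_1,l_2,l_3\in\{\pm1\}$ holds exactly when $l_1+l_2+l_3+x+x'=1$ for some $x,x'\in\{\pm1\}$.

Fix a small $\delta>0$. From now on, constants may depend on $\alpha,\gamma,\delta$. In cases (a) and (b) respectively, put
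$$r=\big\lfloor\min\{n/k,\sqrt k\}^{1-\delta}\big\rfloor,\qquad r=\big\lfloor\min\{n/k,k\}^{1-\delta}\big\rfloor.$$
Given $m$, choose $n$ so that
$$m=n^{(1-\delta)(1-\delta/4)\vartheta+o(1)}=r^{2-\delta/2+o(1)}.\tag{9.1}$$

For $s_*>0$, define the penalty
$$H(x)=u(s_*)+u'(s_*)s_*(x-1)-u(s_*x),\qquad \kappa:=H''(1)/k.$$
We have $H(1)=H'(1)=0$, and (2.1) gives $H''(x)=\sum_j(x+a_j/s_*)^{-2}$. So $H''$ is convex, and $H''(x)/(\kappa k)$ lies between $1$ and $x^{-2}$. In particular,
$$H(x)\ge c\kappa k\min\{(x-1)^2,|x-1|\}.\tag{9.2}$$

We choose $s_*$ as follows.

- In case (a), let $s_*=c_0k$ with $1+16c_0<\gamma$. Since $a_1\ge k/16$, (2.1) gives $1/\lambda(s_*)\le1+16c_0$ and $\kappa\asymp1$.
- In case (b), choose $s_*$ so that $\kappa=k$. Then $s_*\le a_{4k^2}\le Ck^3$, and $1/\lambda(s_*)\le s_*/(2H''(1))\le Ck$.

Put $R=6r$ and $\omega=(\log k)^2(R/\sqrt k+R^2/k+1/R)$. In both cases,
$$\omega\le r^{1-\delta+o(1)},\qquad \omega/\kappa\le r^{-\delta+o(1)}.\tag{9.3}$$

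**Lemma 9.1 (Realization).** *Let $\mathsf B$ have full column rank and let $\mathsf D\succeq0$. Let the matrix $\mathsf y$, with $k$ columns, have density proportional to*
$$\exp\Big(-\tfrac12\langle\mathsf y,\mathsf D\mathsf y\rangle-\sum_iH(|(\mathsf B\mathsf y)_i|^2)\Big).$$
*Then $\sqrt{s_*}\,\mathsf B\mathsf y$ has the law $\mu$ of Lemma 2.1 for*
$$J=s_*\mathsf B\big(s_*\lambda(s_*)\mathsf B^\top\mathsf B+\mathsf D\big)^{-1}\mathsf B^\top,\qquad 0\preceq J\preceq I/\lambda(s_*).$$
*The two normalizing constants differ by an explicit factor.*

*Proof.* We have $H(x)=\frac12s_*\lambda(s_*)x-u(s_*x)+\text{const}$. Absorb the first term into the Gaussian factor. ∎

We call the rows of $\mathsf B\mathsf y$ *sites*. Fewer than $n$ sites may be used, since $J$ can be padded with zeros.

Changing each entry of $J$ by $n^{-10}$ multiplies the weight in (1.1) by $1+o(1)$. So rounding $J$ to $O(\log n)$ bits is harmless.

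### 9.2 From Equations to Orthogonal Rows

We use the construction of Ruzsa and Szemerédi [RS78] to read many independent products from one matrix product. By [Beh46], one can construct a set $\mathcal S$ of integers in $[0,r/10)$ with no three-term progression and with $r^{1-o(1)}\le|\mathcal S|\le r/\log r$. Consider the triples
$$e=(a_e,b_e,c_e)=(b+s,\ b,\ b-s)\in\mathbb Z_r^3,\qquad b\in\mathbb Z_r,\ s\in\mathcal S.$$
Any two coordinates determine the triple. Because $\mathcal S$ has no progression,
$$a_e-b'\in\mathcal S\ \text{ and }\ b'-c_e\in\mathcal S\quad\Longrightarrow\quad b'=b_e.\tag{9.4}$$
Call $e,e'$ *compatible* if $a_e-b_{e'}\notin\mathcal S$ and $a_{e'}-b_e\notin\mathcal S$. Each triple is incompatible with at most $2|\mathcal S|^2=o(r|\mathcal S|)$ triples.

Make $K_0$ copies of each variable, where $K_0$ is a large constant. Write the equations in the first copies, and add equations setting every other copy equal to the first. Assign distinct triples to the copies, so that copies sharing an equation are compatible. This can be done greedily, because there are $O(m)=o(r|\mathcal S|)$ copies and each shares equations with $O(1)$ others. Give each used triple two independent uniform signs $\xi_e,\xi_e'$.

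Consider a $2r\times4r$ matrix with $r\times r$ blocks,
$$Z=\begin{pmatrix}X&U&P_1&O_1\\ Y&T^\top&O_2&P_2\end{pmatrix}.$$
Let $\tau=c_1/\sqrt r$ with $c_1$ small, and write $x_e=\xi_eX_{a_eb_e}/\tau$. We impose three families of constraints.

- **(C1)** $U=I/2$ and $O_1=O_2=0$. The matrices $X$ and $Y$ vanish outside the positions $(a_e,b_e)$ and $(c_e,b_e)$ of used triples, respectively.
- **(C2)** For each used triple, $\xi_eX_{a_eb_e}=\xi'_eY_{c_eb_e}$ and $T_{a_ec_e}=-2\xi_e\xi_e'\tau^2$.
- **(C3)** For each equation $\sum_e\varepsilon_ex_e=\varepsilon_0$,
$$\Big(\sum_e\varepsilon_e\xi_e\mathbf e_{a_e}\Big)^\top X\Big(\sum_e\mathbf e_{b_e}\Big)=\tau\varepsilon_0.$$

By compatibility, every cross term in (C3) is an entry that (C1) sets to zero. There are $O(r^2)$ scalar constraints. Each has the form $v^\top Zv'=\theta$, where $|\theta|\le1/2$ and $v,v'$ have between one and five nonzero entries, all $\pm1$.

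**Lemma 9.2 (Encoding).** *With probability $1-o(1)$ over the signs, the following hold.*

1. *If the system is satisfiable, then for each $z\in[1/2,1]$ some $Z$ satisfies (C1)–(C3) and $ZZ^\top=zI$.*
2. *Let $Z$ be any matrix with $\|Z\|\le2$ whose squared constraint residuals sum to at most $r^{-2\delta/3}$. Suppose the upper right block of $ZZ^\top$ is within squared Frobenius distance $r^{-2\delta/3}$ of a matrix $E$ of rank at most $r^{1-2\delta/3}$. Then the signs of the first copies $x_e$ violate fewer than $\epsilon_*m$ equations.*

*Proof.* For the first claim, fill in $X$ and $Y$ from a fixed satisfying assignment. Each has independent centered entries bounded by $\tau$, so $\|X\|,\|Y\|\le1/4$ with probability $1-o(1)$. Put $T=-2XY^\top$, which satisfies (C2) by (9.4). Complete $Z$ with
$$P_1=\big((z-\tfrac14)I-XX^\top\big)^{1/2},\qquad P_2=(zI-YY^\top-T^\top T)^{1/2}.$$

For the second claim, let $X^0,Y^0$ be the restrictions of $X,Y$ to the used positions. By (C1) and $\|Z\|\le2$,
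$$|X^0Y^{0\top}+T/2-E|^2\le Cr^{-2\delta/3}.$$
Reading the entries $(a_e,c_e)$ and using (9.4) and (C2), we get
$$\sum_e\big(\tau^{-2}E_{a_ec_e}-\xi_e\xi_e'(x_e^2-1)\big)^2\le Cr^{2-2\delta/3}=o(m).\tag{9.5}$$
An entry of $X$ occurs as a cross term in $O(r)$ constraints (C3). So the squared errors of the linear equations in the $x_e$ also sum to at most $C\tau^{-2}r\cdot r^{-2\delta/3}=o(m)$.

Write $x_j$ for the first copy of variable $j$. Call $j$ *regular* if each copy $e$ satisfies $|x_e-x_j|<1/20$ and contributes less than $1/400$ to (9.5). All but $o(m)$ variables are regular, and all but $o(m)$ equations hold up to error $1/10$. Such an equation is satisfied by the signs whenever its variables are within $1/10$ of $\pm1$.

Suppose the signs violate $\epsilon_*m$ equations. Then at least $cm$ regular variables have $\big||x_j|-1\big|>1/10$, where $c$ does not depend on $K_0$. For every copy $e$ of such a variable,
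$$\operatorname{sign}E_{a_ec_e}=\xi_e\xi_e'\operatorname{sign}(|x_j|-1).\tag{9.6}$$

We exclude this by counting, as in [AFR85]. There are at most $3^{5m}$ choices for the set of these variables and their signs $\operatorname{sign}(|x_j|-1)$. By Warren's theorem [War68], the $r\times r$ matrices of rank at most $h$ have at most $r^{Chr}$ sign patterns, which here is $2^{o(m)}$. For each fixed choice, (9.6) has probability at most $2^{-cK_0m}$. The union bound is $o(1)$ when $K_0$ is large. ∎

### 9.3 The Entropic Potential

Let $w_1,\dots,w_R\in\mathbb R^k$ have Gram matrix $W\succ0$, and put $d_a=W_{aa}-1$. For $g\sim N(0,\frac3{4k}I_k)$, define
$$\Xi(W)=\mathbb E\exp\Big(-\sum_{a,\pm}H(|\tfrac12w_a\pm g|^2)\Big)\le1.$$
Let $f_*\asymp\sqrt k$ be the maximum of the density of $\frac3{4k}\chi^2_{k-R}$. Put $\bar\kappa=3\kappa/2$ and
$$\Xi_0(W)=f_*\sqrt{\frac\pi{R\kappa k}}\ \det(I+\bar\kappa W)^{-1/2}.$$

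**Lemma 9.3.** *If $\sum_ad_a^2=O(R\log k/k)$, then $\Xi\le e^{C\omega}\Xi_0$. If $\max_a|d_a|\le k^{-2}$, then also $\Xi\ge e^{-C\omega}\Xi_0$.*

*Proof.* Put $y=|g|^2-\frac34$, $\theta_a=y+d_a/4$ and $p_a=\langle w_a,g\rangle$. The arguments of $H$ are $1+\theta_a\pm p_a$. Let $g_\parallel$ be the projection of $g$ onto the span of the $w_a$. It determines $p$, and it is independent of $|g|^2-|g_\parallel|^2\sim\frac3{4k}\chi^2_{k-R}$. Also
$$\mathbb Ee^{-\kappa k|p|^2}=\det(I+\bar\kappa W)^{-1/2}.$$

**Upper bound.** Let $K$ be a large constant. If $|y|>K\sqrt{\log k/k}$, then at least half of the $|\theta_a|$ exceed $\frac K2\sqrt{\log k/k}$. By convexity and (9.2), the integrand is then at most $e^{-cK^2R\log k}$. This is at most $\Xi_0/R$, because $\Xi_0\ge e^{-CR\log k}$.

Otherwise $|\theta_a|\le\epsilon_a:=K\sqrt{\log k/k}+|d_a|$. Here $\epsilon_a=o(1)$ and $\sum_a\epsilon_a\le C\omega$. Convexity of $H''$ gives
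$$\sum_\pm H(1+\theta_a\pm p_a)\ge2H(1+\theta_a)+H''(1+\theta_a)p_a^2\ge\kappa k(1-2\epsilon_a)(\theta_a^2+p_a^2).$$
Given $g_\parallel$, the density of $y$ is at most $f_*$. Let $D=\operatorname{diag}(1-2\epsilon_a)$. Integrating over $y$ and then over $g_\parallel$ bounds this part of $\Xi$ by
$$f_*\sqrt{\frac{\pi}{\kappa k\operatorname{Tr}D}}\ \det(I+\bar\kappa DW)^{-1/2}.$$
Since $\det(I+\bar\kappa DW)\ge\det D\,\det(I+\bar\kappa W)$, this is at most $e^{C\omega}\Xi_0$.

**Lower bound.** Restrict to the region
$$\kappa kRy^2\le K\log k,\qquad \kappa k\max_ap_a^2\le K\log k,\qquad k|g_\parallel|^2\le KR\log k.$$
For small $|x|$ we have $H(1+x)\le\frac12\kappa kx^2(1+C|x|)$. So the total penalty in this region is at most $\kappa k(Ry^2+|p|^2)+C\omega$.

In the same region, $|g|^2-|g_\parallel|^2$ is within $C(R\log k/k+\sqrt{\log k/(kR)})$ of its mode. Its log-density has second derivative $O(k)$ there. Hence the conditional density of $y$ is at least $e^{-C\omega}f_*$.

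Finally, after tilting by $e^{-\kappa k|p|^2}$, the vectors $g_\parallel$ and $p$ are centered Gaussians with covariances at most $I/k$ and $I/(2\kappa k)$. The restrictions therefore remove at most a fraction $1/R$ of the Gaussian integrals over $y$ and over $g_\parallel$. ∎

### 9.4 The Reduction

Put $k'=k-R-1$, $q=(\bar\kappa/(1+\bar\kappa))^2$ and $N=\lceil2k'/q\rceil\asymp k$. We apply Lemma 9.1 to the matrix $\mathsf y$ with rows $w_1,\dots,w_R,g_1,\dots,g_N$. The matrix $\mathsf D$ is diagonal, equal to $0$ on the $w_a$ and $4k/3$ on the $g_i$.

Write the Gram matrix of the $w_a$ in blocks of sizes $2r$ and $4r$:
$$W=\begin{pmatrix}W_1&Z\\Z^\top&W_2\end{pmatrix}.$$
List the constraints (C1)–(C3), together with the vanishing of the off-diagonal entries of $W_1$ and $W_2$, in the form $v^\top Wv'=\theta$. The sites are:

1. $k$ copies of each $w_a$;
2. for each constraint and each sign, $\lfloor k/r\rfloor$ copies of $\sum_a(v_a\pm v'_a)w_a\big/\sqrt{|v|^2+|v'|^2\pm2\theta}$;
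3. the vectors $\frac12w_a\pm g_i$, for all $a$ and $i$.

There are $O(kr)=o(n)$ sites, and $J$ has the required width by the choice of $s_*$.

Let $\mathcal E(W)$ be the total penalty of the first two kinds of sites. It vanishes when $W_1=I$, $W_2=I$ and (C1)–(C3) hold. Lebesgue measure on the $w_a$ pushes forward to an explicit multiple of $(\det W)^{k'/2}dW$. So $W$ has density proportional to $e^\Psi$ on $\{W\succ0\}$, where
$$\Psi(W)=\tfrac{k'}2\log\det W+N\log\Xi(W)-\mathcal E(W).$$
Moreover, $\mathcal Z$ is an explicit multiple of $\int e^\Psi dW$.

**Step 1: the spectral objective.** Let $\Phi(W)=\frac{k'}2\log\det W+N\log\Xi_0(W)$. Suppose $W_1=I$ and $W_2=I$, and let $z_1,\dots,z_{2r}\in[0,1)$ be the eigenvalues of $ZZ^\top$. Then $\Phi=\text{const}+\sum_j\varphi(z_j)$, where
$$\varphi(z)=\tfrac{k'}2\log(1-z)-\tfrac N2\log(1-qz).$$
Direct computation gives
$$\varphi'(z)=\frac{q(N-k')(z_*-z)}{2(1-z)(1-qz)},\qquad 1-z_*=\frac{k'(1-q)}{q(N-k')}.$$
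We have $z_*\ge1/2$ and $1-z_*\asymp1-q\asymp1/\kappa$. Thus $|\varphi'(z)|\ge ck\kappa^2|z-z_*|$ when $|z-z_*|\le(1-z_*)/2$. Since $\varphi$ is unimodal,
$$\Phi(W)\le\Phi_*-ck\,\mathcal L(W),\qquad \mathcal L(W):=\sum_j\min\{1,\kappa^2(z_j-z_*)^2\}.\tag{9.7}$$
Here $\Phi_*$ is the explicit value of $\Phi$ when $ZZ^\top=z_*I$, and $|\Phi_*|\le CkR\log k$.

**Step 2: satisfiable systems.** Lemma 9.2 provides $W^*$ with $\mathcal E(W^*)=0$, $\Phi(W^*)=\Phi_*$ and $W^*\succeq(c/k)I$. On the cube of side $k^{-10}$ around $W^*$, both $\mathcal E$ and $\Phi$ vary by at most $1$. By Lemma 9.3 and $R^2\log k\le k\omega$,
$$\int e^\Psi dW\ge\exp(\Phi_*-C_3k\omega).\tag{9.8}$$

**Step 3: large penalties.** Use $\det W\le\prod_aW_{aa}$, $|W_{ab}|\le\sqrt{W_{aa}W_{bb}}$ and (9.2) to get
$$\int(\det W)^{k'/2}e^{-\mathcal E/2}dW\le2^{R^2}\Big(\int_0^\infty x^{k/2-1}e^{-kH(x)/2}dx\Big)^R\le C^{R^2}.$$
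Since $\Xi\le1$, the region $\mathcal E>C_4kR\log k$ contributes at most $\exp(\Phi_*-kR\log k)$ to $\int e^\Psi$ when $C_4$ is large.

**Step 4: small penalties.** Suppose $\mathcal E\le C_4kR\log k$. By (9.2), $\sum_ad_a^2\le CR\log k/k$, and all sites of the first two kinds have squared norm $1+o(1)$.

Let $\varrho^2$ be the sum of the $d_a^2$ and of the squared residuals of all listed constraints. Each residual is a bounded linear combination of the deviations from $1$ of the squared norms of its two sites. Hence
$$\mathcal E\ge c\kappa k^2\varrho^2/r,\qquad\text{and so}\qquad\varrho^2\le C\omega/\kappa.\tag{9.9}$$

Let $\Delta=\operatorname{diag}(W_1,W_2)$ and $\widehat W=\Delta^{-1/2}W\Delta^{-1/2}$. The matrix $\widehat W$ has identity diagonal blocks. Call its off-diagonal block $\widehat Z$. We have $|\Delta-I|+|Z-\widehat Z|\le C\varrho$, and
$$\det W=\det\Delta\det\widehat W,\qquad\det(I+\bar\kappa W)=\det\Delta\,\det(\Delta^{-1}+\bar\kappa\widehat W).$$
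On matrices $\succeq I/2$, the function $\log\det$ is $2\sqrt R$-Lipschitz in Frobenius norm. Therefore
$$\Phi(W)-\Phi(\widehat W)\le Ck\sqrt R\,\varrho\le\mathcal E+Cr^2.$$
Combining this with Lemma 9.3 and (9.7) gives
$$\Psi(W)\le\Phi_*+Ck\omega-ck\,\mathcal L(\widehat W).$$

Call $W$ *admissible* if $\mathcal E\le C_4kR\log k$ and $\mathcal L(\widehat W)\le C_5\omega$. The region considered in this step has volume at most $C^{R^2}$. For large $C_5$, Step 3 and $\omega=o(R)$ then give, for every system,
$$\int_{W\text{ not admissible}}e^\Psi dW\le\exp(\Phi_*-2C_3k\omega).\tag{9.10}$$

**Step 5: decoding.** Let $W$ be admissible. Split the eigenvalues of $\widehat Z\widehat Z^\top-z_*I$ according to whether their modulus exceeds $1/\kappa$. This writes it as a matrix of rank at most $C_5\omega$ plus a matrix of squared Frobenius norm at most $C_5\omega/\kappa^2$. By (9.9) and (9.3), $Z$ satisfies the hypotheses of Lemma 9.2(2). It therefore yields an assignment violating fewer than $\epsilon_*m$ equations.

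Suppose we have a sampler. From its output we generate $\phi$ as in Lemma 2.1 and read $W$ from the sites of the first kind. If the system is satisfiable, then (9.8), (9.10) and $k\omega\to\infty$ show that $W$ is admissible with probability at least $1/2-o(1)$. This decides the gap problem with one-sided error.

Suppose instead that we can approximate $\mathcal Z$. If every assignment violates $\epsilon_*m$ equations, then no $W$ is admissible. The bounds (9.8) and (9.10) then separate the two cases by a factor tending to infinity.

The reduction runs in randomized polynomial time. A polynomial-time algorithm would thus give $\mathrm{NP}\subset\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. By (9.1), with $\delta$ small, time $\exp(n^{\vartheta'})$ would be time $\exp(m^{1-\Omega(1)})$, which contradicts rETH. ∎

## 10 Proofs of the Corollaries

*Proof of Corollary 4.1.* For $\alpha\ge2/3$, the exponent in Theorem 3.1(a) is $2-2\alpha$, which matches the first bound of Theorem 2.3. For $\alpha=1/2$, the exponent in Theorem 3.1(b) is $1$, which matches the second bound. The hard instances in that case satisfy $\beta\|A\|=k\|J\|/2=O(k^2)=O(n)$. ∎

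*Proof of Corollary 4.2.* By the bounded perturbation principle [HS87], the LSI constant is continuous in $J$. A polynomial bound for almost every $J$ of width at most $\gamma$ therefore holds for all such $J$.

The sampling theorem of [LE23] states that, under an LSI, the Riemannian Langevin algorithm reaches any fixed Kullback–Leibler accuracy in a number of steps polynomial in the dimension, the gradient Lipschitz constant, the inverse LSI constant and the logarithm of the initial divergence. Apply it to the potential $-\frac k2\langle x,Jx\rangle$ at inverse temperature one, started from the uniform distribution. This gives a polynomial-time sampler, so $\mathrm{NP}=\mathrm{RP}$ by Theorem 3.1(a). ∎
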